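# Median-Anchored Thompson Sampling for Drifting Bandits: The Exact Logarithmic Price of Worst-Case Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a drifting bandit, the mean rewards move over time under a known Hölder bound. The minimax regret of this model is known, but it has no counterpart of the Lai–Robbins theorem, even for Lipschitz (slowly varying) drift. We provide one for Gaussian rewards. Consider policies whose regret is always at most $T^{\alpha+o(1)}$ and is subpolynomial whenever the best arm does not change. On every instance of the latter kind, we show that the best attainable coefficient of $\log T$ is the value of an explicit covering program. Under Lipschitz drift, one algorithm attains this value on all such instances. At the smallest $\alpha$ it also attains the minimax rate, with no logarithmic factor. Under rougher drift, the algorithm remains optimal on all stationary instances, and we prove that no policy attains the value on all instances at once. The algorithm treats its own past as a collection of shifted offline datasets and combines them through the median anchoring rule of Li, Fu, Chen and Kong (2026).

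## 1 Introduction

The stochastic multi-armed bandit has two standard benchmarks. The minimax rate describes the hardest instance. The bound of Lai and Robbins (1985) describes every fixed instance: with unit-variance Gaussian rewards, an arm with gap $\Delta$ costs $(2/\Delta+o(1))\log T$. The second benchmark assumes that an observation stays informative forever, which fails when rewards drift.

A large literature therefore studies means that change at a bounded rate (Slivkins, 2014; Krishnamurthy and Gopalan, 2021; Suk, 2024). It determines the minimax rate and gives gap-dependent bounds up to constants or logarithms. To our knowledge, the Lai–Robbins question has remained open. If a policy must withstand every admissible drift, exactly how much must it pay when the best arm in fact never changes? Can one policy pay this minimum on every such instance?

There are two obstacles. First, evidence loses value gradually, so observations of different ages need different weights. Second, the cheapest exploration plan could depend on the future of the instance, and the learner cannot go back to collect a sample that it skipped.

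Our approach comes from offline-to-online learning. Li et al. (2026) combine biased offline data with online data by taking the median of an anchor, an online index and a right-shifted posterior sample. Under bounded drift, every block of past rounds is an offline dataset with a known bias bound. Our algorithm, Drift-TS, draws one right-shifted sample per block and passes the smallest draw through such a median. The tails of the draws multiply, which gives each observation the correct weight. The anchor makes it safe to use many draws, each with less variance than the true posterior.

For worst-case exponent $\alpha$ and drift modulus $\omega$, the optimal coefficient of $\log T$ for a suboptimal arm $i$ is

$$
\min_{\nu\ge0}\Big\{\int\Delta_i\,d\nu:\ \ \nu(\{0\})\ge\frac{2}{\Delta_i(0)^2},\ \ \int_{[0,s]}\frac{\big(f^*(s)-\omega(s-u)-f_i(u)\big)_+^2}{2}\,d\nu(u)\ge1-\alpha\ \ \forall s\Big\}.
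$$

Here time is rescaled to $[0,1]$, $f_i$ is the mean of arm $i$, $f^*$ is the best mean, and $\Delta_i=f^*-f_i$.

Thus a policy explores at the full Lai–Robbins level at the start, and afterwards maintains only a fraction $1-\alpha$ of that evidence. Under Lipschitz drift, postponing exploration never hurts, and Drift-TS solves the program without knowing the instance. For every Hölder exponent below one, the optimal plan can depend on the future, and no single policy follows it on all instances.

## 2 Related Work

**Drifting bandits.** Slivkins (2014) treats time as a context and obtains worst-case and gap-sensitive bounds by zooming. Besbes et al. (2014) study a variation budget, and Manegueu et al. (2021) study Hölder drift. Krishnamurthy and Gopalan (2021) give a minimax lower bound and an instance-dependent upper bound for two slowly varying arms. Suk (2024) determines the minimax rate of every Hölder class up to logarithms, and gives gap-dependent rates when a safe arm exists. For abrupt changes, logarithmic stationary regret is incompatible with minimax optimality (Garivier and Moulines, 2011).

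More recently, Sahu and Wells (2026) quantify the cost of inference under Hölder drift. The preprint arXiv:2612.50364 studies the stationary cost of drift protection in a different, linear model. These results concern rates and do not give the leading constant studied here.

**Asymptotic optimality.** Our lower bound follows the method of Lai and Robbins (1985) and Graves and Lai (1997). The cone-shaped alternative and the resulting sum of divergences are temporal versions of those used by Magureanu et al. (2014) for Lipschitz bandits. A factor $1-\alpha$ for policies with regret $T^\alpha$ appears in the stationary analysis of Salomon et al. (2013).

**Thompson sampling (TS).** From Li et al. (2026) we take the median rule, the right shift, the observation that the median multiplies sampling tails, and the use of Hölder's inequality when the anchor fails. We use none of their theorems. The inverse-probability argument is due to Agrawal and Goyal (2013). Clipped samples appear in Perrault et al. (2020) and Jin et al. (2021), and sliding-window TS in Trovò et al. (2020). Our online index combines a minimum over windows (Slivkins, 2014; Seznec et al., 2020) with scale-dependent confidence levels in the spirit of Audibert and Bubeck (2009).

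## 3 Preliminaries

Fix $K\ge2$, $L>0$ and $\beta\in(0,1]$, and let $\omega(x)=Lx^\beta$. An *instance* is a tuple of functions $f_1,\dots,f_K:[0,1]\to\mathbb R$ with $|f_i(s)-f_i(u)|\le\omega(|s-u|)$. For horizon $T$, arm $i$ has mean $\mu_i(t)=f_i(t/T)$ in round $t$. The case $\beta=1$ is the slowly varying bandit with per-round drift limit $L/T$.

In round $t$ the learner pulls an arm $A(t)$. If this is the $n$-th pull of arm $i$, it observes $\mu_i(t)+\xi_{i,n}$, where the $\xi_{i,n}$ are independent standard Gaussians. A policy may depend on $K,L,\beta$ and $T$. With $f^*=\max_if_i$ and $\Delta_i=f^*-f_i$, its dynamic regret is

$$
\mathrm{Reg}_T(f)=\mathbb E\sum_{t=1}^T\Delta_{A(t)}(t/T).
$$

An instance is *stable* if each $\Delta_i$ is either identically zero or everywhere positive. We call the arm optimal or suboptimal accordingly. Stationary instances, in which every $f_i$ is constant, are stable.

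**Definition 1.** A policy is *$\alpha$-robust* if, for every $\varepsilon>0$, its regret is $O(T^{\alpha+\varepsilon})$ on each instance and $O(T^\varepsilon)$ on each stable instance.

Let $\alpha_0=(\beta+1)/(2\beta+1)$. The minimax rate is $L^{1/(2\beta+1)}K^{\beta/(2\beta+1)}T^{\alpha_0}$ (see Suk, 2024, Theorem 1, stated for bounded rewards; our proofs do not use it). We therefore fix $\alpha\in[\alpha_0,1)$ and put $\gamma=1-\alpha\le\beta/(2\beta+1)$.

For a suboptimal arm $i$ of a stable instance, times $u\le s$, and a finite measure $\nu$ on $[0,1]$, define

$$
\kappa_i(s,u)=\tfrac12\big(f^*(s)-\omega(s-u)-f_i(u)\big)_+^2,\qquad \mathcal J_i\nu(s)=\int_{[0,s]}\kappa_i(s,u)\,d\nu(u).
$$

Call $\nu$ *feasible* if $\nu(\{0\})\ge2/\Delta_i(0)^2$ and $\mathcal J_i\nu\ge\gamma$ on $[0,1]$. Set

$$
C_i(f)=\min_{\nu\text{ feasible}}\int\Delta_i\,d\nu,\qquad C(f)=\sum_{i\text{ suboptimal}}C_i(f).\tag{1}
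$$

A fine grid of heavy atoms is feasible. The minimum is attained because $\Delta_i$ is bounded away from zero and the feasible set is weakly closed, by the portmanteau theorem.

**Useful Notations.** We write $\mu^*(t)=f^*(t/T)$, and $T_i(t)$ for the number of pulls of arm $i$ before round $t$. The unit mass at $s$ is $\delta_s$. The symbol $c_\beta$ denotes constants that depend only on $\beta$. Asymptotic notation refers to $T\to\infty$ with everything else fixed, unless stated otherwise. We often use $|\omega(x)-\omega(y)|\le\omega(|x-y|)$.

## 4 Algorithm

Let $B=\max\{3,\lfloor(\log T)^{1/3}\rfloor\}$ and $\eta=1/B$. Drift-TS computes three statistics for each arm.

The first is a *hybrid sample*. Block $b\in[B]$ consists of the rounds with $(b-1)\eta<t/T\le b\eta$. Let $n_{i,b}(t)$ and $\hat\mu_{i,b}(t)$ be the number and the mean of the rewards of arm $i$ in block $b$ before round $t$. We shift this mean to the right by its bias bound:

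$$
m_{i,b}(t)=\hat\mu_{i,b}(t)+\omega\big(t/T-(b-1)\eta\big).
$$

Let $v_t=(1+\eta)^3$ in block 1 and $v_t=(1+\eta)^3(\gamma+\eta)$ afterwards. For the blocks with $n_{i,b}(t)\ge1$, draw independently

$$
\theta_{i,b}(t)\sim\mathcal N\big(m_{i,b}(t),\,v_t/n_{i,b}(t)\big),\qquad\text{and set}\quad\theta_i(t)=\min_b\theta_{i,b}(t).\tag{2}
$$

An empty minimum is $+\infty$.

The other two statistics use recent rewards. For $j\ge0$ let

$$
r_j=2^jL^{1/(2\beta+1)}(K/T)^{\beta/(2\beta+1)},\qquad \ell_j=3(j+1)/\beta .
$$

Split the horizon into consecutive *$j$-epochs* of $\lceil T(r_j/L)^{1/\beta}\rceil$ rounds. Within a $j$-epoch, each mean moves by at most $r_j$. Let $h_{i,j}(t)$ and $\bar X_{i,j}(t)$ be the number and the mean of the rewards of arm $i$ in the current $j$-epoch before round $t$. Define

$$
U_i(t;\ell)=\min_{j\ge0}\Big\{\bar X_{i,j}(t)+2r_j+\frac{\min\{\ell_j,\ell\}}{r_j\,h_{i,j}(t)}\Big\},\tag{3}
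$$

where a term with $h_{i,j}(t)=0$ is $+\infty$. The *online index* is $U_i(t)=U_i(t;\infty)$. The *anchor* is $a_i(t)=U_i\big(t;B^2\log(T_i(t)+1)\big)$.

> **Algorithm 1: Drift-TS**
>
> **Input:** $K,T,L,\beta,\alpha$, and a deterministic schedule of $O(\log T)$ pulls (empty by default).
>
> For $t=1,\dots,T$:
> 1. If round $t$ is scheduled, pull the scheduled arm and go to step 4. Otherwise call the round *free*.
> 2. For each arm, set $\hat\theta_i(t)=\operatorname{median}\{a_i(t),\,U_i(t),\,\theta_i(t)\}$.
> 3. Pull $A(t)\in\arg\max_i\hat\theta_i(t)$, breaking ties by label.
> 4. Add the reward to the block and epoch statistics.

The schedule is used only in Theorem 3(a). Since $a_i\le U_i$,

$$
\hat\theta_i=\max\{a_i,\min\{\theta_i,U_i\}\}=\min\{U_i,\max\{a_i,\theta_i\}\}.\tag{4}
$$

**Intuition behind one sample per block.** The hybrid sample exceeds a level only if every draw does. The Gaussian exponents therefore add, and their sum approximates $\mathcal J_i$ applied to the past pulls. Pooling loses information. For example, with $\beta=1$, a constant gap $\Delta$ and pulls of density $\rho$, the best uniformly weighted shifted window has exponent $4\rho\Delta^3/(27L)$. The sum over blocks gives $\rho\Delta^3/(6L)$.

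**Intuition behind the median.** The reduced variance $v_t\approx\gamma$ stops exploration at evidence $\gamma\log T$. However, the minimum of many such draws may rarely be optimistic, and we cannot afford to wait for it after every pull of a good arm. With the median, waiting occurs only when the anchor fails. For an arm with $O(\log T)$ pulls, the anchor is close to a recent sample mean and adds only $o(\log T)$ pulls. The online index limits over-estimation on time scales shorter than a block, which gives the worst-case rate.

## 5 Theoretical Results and Discussions

**Theorem 1.** Every $\alpha$-robust policy satisfies $\liminf_{T}\mathrm{Reg}_T(f)/\log T\ge C(f)$ on every stable instance $f$.

**Theorem 2.** Drift-TS is $\alpha$-robust. More precisely:

(a) For every $D>0$, uniformly over the instances whose gaps are at most $D$,
$$
\mathrm{Reg}_T(f)\le c_\beta\,L^{1/(2\beta+1)}K^{\beta/(2\beta+1)}T^{\alpha_0}+o(T^\alpha).
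$$

(b) On every stable instance, $\mathrm{Reg}_T(f)=O(\log T)$.

(c) Let the schedule be empty. If $\beta=1$ and $f$ is stable, or if $\beta\le1$ and $f$ is stationary, then
$$
\lim_{T\to\infty}\frac{\mathrm{Reg}_T(f)}{\log T}=C(f).
$$

**Theorem 3.** Let $\beta<1$.

(a) For every stable $f$, there is a schedule with which Drift-TS satisfies $\mathrm{Reg}_T(f)/\log T\to C(f)$.

(b) There are two stable instances such that no $\alpha$-robust policy satisfies $\limsup_T\mathrm{Reg}_T(f)/\log T\le C(f)$ on both.

Hence $C(f)$ is the optimal constant for every stable instance and every $\beta\le1$. One policy attains it on all stable instances if and only if $\beta=1$. Complete proofs are in Appendices A–D.

**Intuition of the constant.** The two constraints guard against different mistakes. The first is that arm $i$ has been best from the start. That alternative is stable, so the mistake may have probability only $T^{-1+o(1)}$. The second is that arm $i$ has become best by time $s$. Regret $T^\alpha$ is then allowed, so probability $T^{-\gamma}$ suffices. The least detectable way to become best at time $s$ is to rise at the maximal rate, and $\kappa_i(s,u)$ is the evidence against this from one pull at time $u$.

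**Comparison with Krishnamurthy and Gopalan (2021).** For drift limit $\delta$, their Theorem 1 charges a multiple of $\log T$ to each block of about $\delta^{-2/3}\log^{1/3}T$ rounds. With $\delta=L/T$ and a constant gap, that bound has order $T^{1/3}\log^{2/3}T$. Their worst-case bound has order $T^{2/3}\log^{1/3}T$. With $\alpha=2/3$, Drift-TS attains $(C(f)+o(1))\log T$ and $O(T^{2/3})$ simultaneously, for any number of arms.

**Reduction to the stationary setting.** The program shows what drift protection costs when nothing drifts.

**Corollary 1.** Let $f$ be stationary, let arm $i$ have gap $\Delta>0$, and put
$$
S=\frac{\gamma(\beta+1)(2\beta+1)}{\beta^2}\cdot\frac{L^{1/\beta}}{\Delta^{1+1/\beta}}.
$$
Then $\max\{2/\Delta,S\}\le C_i(f)\le S+(1+1/\beta)/\Delta$. Moreover, $C_i(f)=2/\Delta$ if and only if $L\le(1-\sqrt\gamma)\Delta$.

For Lipschitz drift and $\alpha=2/3$, we have $S=2L/\Delta^2$. Minimax protection leaves the Lai–Robbins constant unchanged exactly when $L\le(1-1/\sqrt3)\Delta$. Since $S\to\infty$ with $L$, a policy that is $\alpha$-robust for every $L$ has superlogarithmic regret on every stationary instance with a suboptimal arm. Some knowledge of $L$ is therefore necessary.

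## 6 Proof Sketch

For the lower bound, we place mass $1/\log T$ at each pull of arm $i$ and take expectations. A change of measure shows that every limit point of these measures is feasible.

For the upper bound, we first control under-estimation. By (4), an index can fall below both its mean and its online index only if its anchor fails. After $n$ pulls, this has probability at most $(n+1)^{-(B+1)^2}$. The arm then waits for an optimistic hybrid sample. The waiting time depends on the same noise as the anchor, and on the adaptive split of the pulls into blocks. Hölder's inequality separates these effects, and the anchor's small failure probability pays for a union bound over all splits. The total wait is $O(B)$ in the first block and $o(T^\alpha)$ afterwards. On a stable instance it is $O(B^2)$, because an optimal arm acquires a reliable anchor during the first block.

We next control over-estimation. Apart from $o(\log T)$ exceptions, a suboptimal arm is pulled only while the evidence against it is below the level required by (1). Under Lipschitz drift, the evidence per unit of regret, $\kappa_i(s,u)/\Delta_i(u)$, is nondecreasing in $u$. A dual solution built backwards in time then shows that such pulls cost no more than any feasible plan.

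For $\beta<1$ this monotonicity can fail. A sample taken just before a sharp rise of a suboptimal arm can be more useful than one taken just after it. Whether that sample is needed may be revealed only later, which gives Theorem 3(b).

## 7 Conclusion

We determined the exact trade-off between the worst-case exponent and the logarithmic regret constant in drifting Gaussian bandits. Among Hölder exponents $\beta\le1$, a uniformly optimal policy exists only for $\beta=1$, and median anchoring provides one. The results are asymptotic, the error terms decay slowly, and we make no empirical claims. Smoother drift, other reward families and unknown horizons remain open.

## Appendix A: Proof of Theorems 1 and 2

We begin with the definitions used in the proofs. The lemmas are stated at the end of this appendix and proved in Appendix C.

Arm $i$ is *starved* in a free round $t$ if $\max_k\hat\theta_k(t)<\min\{\mu_i(t),U_i(t)\}$.

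For a suboptimal arm $i$ of a stable instance, let

$$
\nu_{i,T}=\frac1{\log T}\sum_{t=1}^T\Pr(A(t)=i)\,\delta_{t/T},\qquad J_i(t)=\sum_{u\le t:\,A(u)=i}\kappa_i(t/T,u/T),
$$

and let $\pi_i$ be a minimizer in (1). Put $w_t=1$ in block 1 and $w_t=\gamma$ afterwards. For $s\le\eta$ we have $\kappa_i(s,0)\ge\frac12(\Delta_i(0)-2\omega(\eta))_+^2$. The two feasibility constraints therefore give, uniformly in $t$,

$$
\mathcal J_i\pi_i(t/T)\ge w_t-O(\eta^\beta).\tag{5}
$$

**Proof of Theorem 1.** We have $\mathrm{Reg}_T(f)/\log T=\sum_i\int\Delta_i\,d\nu_{i,T}$, summed over the suboptimal arms. Fix $i$ and a subsequence attaining the lower limit of its term, which we may assume finite. The masses of $\nu_{i,T}$ are bounded along it, so a further subsequence converges weakly. The limit is feasible by Lemma 1, so its cost is at least $C_i(f)$. ∎

**Proof of Theorem 2.** *(a)* Fix a best arm $i_t$ for each round, and let $Z_t=(\mu^*(t)-U_{i_t}(t))_+$. Integrating Lemma 2(a) gives $\mathbb EZ_t\le c_\beta r_0$. By Lemma 3, the scheduled rounds and the rounds in which $i_t$ is starved cost $o(T^\alpha)$ in total.

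In any other round, (4) gives $U_{A(t)}(t)\ge\hat\theta_{A(t)}(t)\ge\mu^*(t)-Z_t$. The rounds whose gap is at most $12r_0+2Z_t$ cost at most $c_\beta Tr_0$. In each remaining round, the gap lies in $[12r_j,24r_j)$ for some $j\ge0$ and exceeds $2Z_t$. Hence $U_{A(t)}(t)\ge\mu_{A(t)}(t)+6r_j$.

Since $(L/r_0)^{1/\beta}=Tr_0^2/K$, there are at most $1+2^{-j}Tr_0^2/K$ epochs at scale $j$. By Lemma 2(b), the remaining rounds cost at most

$$
24\sum_{j:\,12r_j\le D}\big(K+2^{-j}Tr_0^2\big)\Big(r_j+\frac{\ell_j+1}{r_j}\Big)\le c_\beta Tr_0+O\big(1+r_0^{-1}+Tr_0^3\log T\big).
$$

The last term is $o(T^{\alpha_0})$, and $Tr_0$ is the rate in the statement.

*(b)* This is the first claim of Lemma 4.

*(c)* Fix a suboptimal arm $i$, take $\mathcal P_i$ from Lemma 4, and let $\nu=\sum_{t\in\mathcal P_i}\delta_{t/T}$. Lemma 4, (5) and $w_t\ge\gamma$ give, for every $t\in\mathcal P_i$,

$$
\mathcal J_i\nu(t/T)\le J_i(t)\le(1+o(1))\log T\cdot\mathcal J_i\pi_i(t/T).
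$$

The $o(1)$ is deterministic and does not depend on $t$. Lemma 5 now gives $\int\Delta_i\,d\nu\le(1+o(1))C_i(f)\log T$. The other pulls of arm $i$ cost $o(\log T)$ in expectation. Summing over $i$ gives the upper bound, and Theorem 1 gives the matching lower bound. ∎

The first lemma contains the change of measure.

**Lemma 1.** For an $\alpha$-robust policy, a stable instance and a suboptimal arm $i$, every weak limit point of $\nu_{i,T}$ is feasible.

The next two lemmas hold for every instance and every schedule.

**Lemma 2.** (a) For all $i$, $t$ and $x>0$, we have $\Pr(U_i(t)<\mu_i(t)-x)\le c_\beta(r_0/x)^{8/\beta}$.

(b) In each $j$-epoch, the expected number of rounds with $A(t)=i$ and $U_i(t)\ge\mu_i(t)+6r_j$ is at most $1+(\ell_j+1)/r_j^2$.

**Lemma 3.** If arm $i$ is starved in round $t$, then $n=T_i(t)\ge1$ and the following event holds:

$$
F_{i,n}=\Big\{\exists h\in[n]:\ \xi_{i,n-h+1}+\dots+\xi_{i,n}<-2B\sqrt{h\log(n+1)}\Big\}.
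$$

The expected number of rounds in which arm $i$ is starved is at most $7B$ in block 1, and at most $T^{\alpha-\eta}(7B)^B=o(T^\alpha)$ afterwards.

The last two lemmas show that exploration happens only when it is needed, and that this is optimal.

**Lemma 4.** Let $f$ be stable, and allow any schedule. Then $\mathrm{Reg}_T(f)=O(\log T)$. Moreover, each suboptimal arm $i$ has a random set $\mathcal P_i$ of free rounds in which it is pulled, such that:

1. the expected number of free pulls of arm $i$ outside $\mathcal P_i$ is $o(\log T)$;
2. every $t\in\mathcal P_i$ satisfies $J_i(t)\le(w_t+\varepsilon_T)\log T$, for a deterministic $\varepsilon_T=o(\eta^{\beta/2})$.

**Lemma 5.** Let $i$ be a suboptimal arm of a stable instance $f$, and suppose that $\beta=1$ or that $f$ is stationary. Let $\nu$ have finite support and let $\pi$ be a finite measure. If $\mathcal J_i\nu\le\mathcal J_i\pi$ at every atom of $\nu$, then $\int\Delta_i\,d\nu\le\int\Delta_i\,d\pi$.

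## Appendix B: Analysis for Rougher Drift and for the Stationary Setting

**Proof of Theorem 3(a).** Let $I_1=[0,\eta]$ and $I_b=((b-1)\eta,b\eta]$ for $b\ge2$. In the first rounds of block $b$, schedule

$$
\big\lceil(1+\eta^{\beta/2})\,\pi_i(I_b)\log T\big\rceil
$$

pulls of each suboptimal arm $i$ of $f$. There are $O(\log T)$ scheduled pulls. Their regret on $f$ is $(C(f)+o(1))\log T$, because $\Delta_i$ varies by $O(\eta^\beta)$ within a block and rounding adds $O(B)$ pulls.

A free round $t$ comes after all scheduled pulls of its own and earlier blocks. Moving $u\le t/T$ within a block changes $\kappa_i(t/T,u)$ by $O(\eta^\beta)$. By (5),

$$
J_i(t)\ge(1+\eta^{\beta/2})\big(w_t-O(\eta^\beta)\big)\log T .
$$

For large $T$ this exceeds $(w_t+\varepsilon_T)\log T$, so $\mathcal P_i$ is empty. By Lemma 4, the free rounds cost $o(\log T)$. ∎

**Proof of Theorem 3(b).** Since $\beta<1$, we can fix an integer $m\ge1$ with $2(m+1)^\beta<2m^\beta+1$. In the construction, asymptotic notation refers to $h\downarrow0$. Put

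$$
H=mh,\qquad s_1=1-H,\qquad s_0=s_1-h,\qquad\Delta=\frac{\omega(s_1)}{1-\sqrt\gamma}.
$$

For $\varepsilon\in\{0,h^2\}$, define $f^\varepsilon$ by

$$
f_1^\varepsilon(s)=\max\{\Delta,\ \sqrt\gamma\,\Delta+\omega(s)-\varepsilon\},\qquad f^\varepsilon_2(s)=\omega\big((s-s_0)_+\big).
$$

Any further arms are copies of arm 1. For small $h$ both instances are stable, with arm 2 as the only suboptimal arm. They agree on $[0,s_1]$. The measure $\nu_0=(2/\Delta^2)\delta_0$ satisfies

$$
\mathcal J_2\nu_0(s)=\max\{1-\omega(s)/\Delta,\ \sqrt\gamma-\varepsilon/\Delta\}^2 .
$$

For $\varepsilon=0$ it is feasible. Every feasible measure dominates it, so it is the unique minimizer for $f^0$.

Now let $\varepsilon=h^2$. Define $d=\gamma-(\sqrt\gamma-\varepsilon/\Delta)^2>0$ and $d'=2d/\Delta$. Define $s_2=s_1+O(h^2)$ by $\omega(s_2)=\omega(s_1)+\varepsilon$. The deficit $\gamma-\mathcal J_2\nu_0$ is nonpositive on $[0,s_1]$, is at most $d$ everywhere, and equals $d$ on $[s_2,1]$.

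*Exploring early.* For $s\ge s_1$ we have $\kappa_2(s,s_0)\ge\frac12(\Delta-\omega(H+h))^2$. An additional atom of mass $2d/(\Delta-\omega(H+h))^2$ at $s_0$ therefore covers the deficit, and

$$
C(f^\varepsilon)\le\frac2\Delta+d'\Big(1+\frac{2\omega(H+h)}{\Delta}+o(h^\beta)\Big).\tag{6}
$$

*Exploring late.* Suppose that $\nu_0+\nu'$ is feasible, with $\nu'$ supported on $[s_1,1]$. Put $d\lambda=\Delta_2\,d\nu'$ and $\rho(s,u)=2\kappa_2(s,u)/(\Delta\,\Delta_2(u))$. Since $\kappa_2(s,u)\le\Delta_2(u)^2/2$, we have $\rho\le R:=f_1^\varepsilon(1)/\Delta=1+O(h)$.

For $u\in[s_1,s_2]$, we have $\Delta_2(u)=\Delta-\omega(h)+o(h^\beta)$ and $2\kappa_2(1,u)=(\Delta-\omega(H)-\omega(h)+o(h^\beta))^2$. Hence on this interval

$$
\rho(1,u)\le R':=1-\frac{2\omega(H)+\omega(h)}{\Delta}+o(h^\beta).
$$

Write $\lambda_1=\lambda([s_1,s_2])$ and $|\lambda|=\lambda([s_1,1])$. The constraints at $s_2$ and at $1$ give $R\lambda_1\ge d'$ and $R|\lambda|-(R-R')\lambda_1\ge d'$. Since $R\ge R'$ for small $h$,

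$$
|\lambda|\ge\frac{d'}R\Big(1+\frac{R-R'}R\Big)=d'\Big(1+\frac{2\omega(H)+\omega(h)}{\Delta}+o(h^\beta)\Big).
$$

By the choice of $m$ and by (6), we can fix $h$ so small that every such measure $\nu_0+\nu'$ costs strictly more than $C(f^\varepsilon)$.

Suppose that an $\alpha$-robust policy attains $C$ on both instances. Take a subsequence along which $\nu_{2,T}$ converges weakly under both. By Lemma 1 both limits are minimizers, so the limit under $f^0$ is $\nu_0$. The actions up to round $s_1T$ have the same law under both instances, so the limits agree on $[0,s_1)$. The limit under $f^\varepsilon$ thus has the form $\nu_0+\nu'$, a contradiction. ∎

**Proof of Corollary 1.** The required atom costs $2/\Delta$. It is feasible by itself exactly when $(1-L/\Delta)_+^2\ge\gamma$. This proves the equivalence and the bound $C_i(f)\ge2/\Delta$.

Let $\tau=(\Delta/L)^{1/\beta}$ and $\phi(x)=(1-x^\beta)_+^2$. Then

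$$
\kappa_i(s,u)=\frac{\Delta^2}2\,\phi\Big(\frac{s-u}\tau\Big),\qquad \Phi:=\int_0^1\phi=\frac{2\beta^2}{(\beta+1)(2\beta+1)},\qquad S=\frac{2\gamma}{\Delta\tau\Phi}.
$$

Integrating $\mathcal J_i\nu\ge\gamma$ over $[0,1]$ gives $\nu([0,1])\,\Delta^2\tau\Phi/2\ge\gamma$, so $C_i(f)\ge S$.

For the upper bound, take the constant density $S/\Delta$ and an atom of mass $(1+1/\beta)/\Delta^2$ at zero. With $x=s/\tau$,

$$
\mathcal J_i\nu(s)=\frac{\beta+1}{2\beta}\phi(x)+\gamma-\frac\gamma\Phi\int_x^\infty\phi\ \ge\ \gamma .
$$

The inequality uses $\int_x^\infty\phi\le\phi(x)$ and $\gamma/\Phi\le(\beta+1)/(2\beta)$. ∎

## Appendix C: Proof of Lemmas

**Proof of Lemma 1.** Let $\nu_{i,T}\to\nu$ along a subsequence. Fix $s<1$, $\varepsilon>0$, and $h\in(0,1-s]$ with $4\omega(h)\le\varepsilon$. Obtain an instance $g$ from $f$ by replacing $f_i$ with

$$
g_i(u)=\max\{f_i(u),\ f^*(s)+\varepsilon-\omega(|s-u|)\}.
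$$

Under $g$, arm $i$ is best by at least $\varepsilon/2$ on $[s,s+h]$.

Let $E$ be the event that arm $i$ is pulled in fewer than half of the rounds in $(sT,(s+h)T]$. Robustness and Markov's inequality give $\Pr_f(E)\to1$ and $\Pr_g(E)\le T^{-\gamma+o(1)}$. By Lemma 7,

$$
\int_{[0,s+h]}\tfrac12(g_i-f_i)^2\,d\nu_{i,T}\ge\gamma-o(1).
$$

The integrand, extended by zero, is bounded and upper semicontinuous. Its integral under $\nu$ is therefore at least $\gamma$. Letting $h\downarrow0$ and then $\varepsilon\downarrow0$ gives $\mathcal J_i\nu(s)\ge\gamma$. The case $s=1$ follows by letting $s\uparrow1$, since $\kappa_i$ is nonnegative and uniformly continuous.

Finally, repeat the argument with $s=0$ and $g_i=f^*+\varepsilon$. This instance is stable, so $\Pr_g(E)\le T^{-1+o(1)}$. We obtain $\nu(\{0\})\Delta_i(0)^2/2\ge1$. ∎

**Proof of Lemma 2.** Fix a $j$-epoch. The number of earlier pulls of arm $i$ is a stopping time for the filtration generated by $\xi_{i,1},\dots,\xi_{i,n}$, the noise of the other arms and the algorithm's random seeds. The subsequent noises of arm $i$ are therefore independent standard Gaussians. Let $S_h$ be their partial sums. For a round $t$ of the epoch with $h=h_{i,j}(t)\ge1$,

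$$
\big|\bar X_{i,j}(t)-\mu_i(t)-S_h/h\big|\le r_j.\tag{7}
$$

*(a)* If the $j$-th term of $U_i(t)$ is below $\mu_i(t)-x$, then $S_h<-\ell_j/r_j-h(r_j+x)$ for some $h$. Put $p=8/\beta$. By Lemma 6(c) and $e^{-y}\le(p/y)^p$, this has probability at most

$$
e^{-2\ell_j}e^{-x/r_j}\le e^{-6(j+1)/\beta}\,2^{jp}\,(pr_0/x)^p .
$$

These bounds are summable over $j$, because $8\log2<6$.

*(b)* Each pull of arm $i$ in the epoch has a different value of $h$, and at most $1+\ell_j/r_j^2$ values lie below $\ell_j/r_j^2$. For the other values, $U_i(t)\ge\mu_i(t)+6r_j$ and (7) imply $S_h\ge2hr_j$. Their expected number is at most $\sum_{h\ge1}e^{-2hr_j^2}\le1/(2r_j^2)$. ∎

**Proof of Lemma 3.** *Anchor failure.* Suppose that arm $i$ is starved in round $t$. Its index is finite, so $n\ge1$. By (4), $a_i(t)<\min\{\mu_i(t),U_i(t)\}$. Put $\ell=B^2\log(n+1)$. Since $a_i(t)<U_i(t)$, a scale $j$ attaining the anchor has $\min\{\ell_j,\ell\}=\ell$. Since $a_i(t)<\mu_i(t)$, (7) gives

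$$
S_h<-hr_j-\ell/r_j\le-2\sqrt{h\ell}.
$$

Here $S_h$ is the sum of the last $h$ observed noises of arm $i$, so $F_{i,n}$ holds. As $B\ge3$,

$$
\Pr(F_{i,n})\le n(n+1)^{-2B^2}\le(n+1)^{-(B+1)^2}.\tag{8}
$$

*Probability of an optimistic sample.* We treat two phases together. Put $(q,k)=(1,1)$ for block 1 and $(q,k)=(\gamma+\eta,B)$ for the later rounds. In each phase $q\le1$, $v_t=q(1+\eta)^3$, and at most $k$ blocks contain data. Define

$$
W_n=\max\sum_I\frac{(\sum_{l\in I}\xi_{i,l})^2}{2|I|},\qquad p_n=(6\sqrt B)^{-k}\exp\Big(-\frac{W_n}{q(1+\eta)^2}\Big),
$$

where the maximum is over partitions of $[n]$ into at most $k$ intervals $I$.

When $T_i(t)=n$, the blocks induce one such partition. Because of the right shift, $m_{i,b}(t)$ is at least $\mu_i(t)$ plus the average noise in block $b$. Applying Lemma 6(b) to each draw shows that $\theta_i(t)\ge\mu_i(t)$ with probability at least $p_n$. This holds conditionally on the entire noise array $\xi$, the history, and the current draws of the other arms.

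*Waiting time.* Let $R_t$ be the event that $t$ is a free round of the phase, $T_i(t)=n$, and all other arms have indices below $\min\{\mu_i(t),U_i(t)\}$. If $R_t$ holds and $\theta_i(t)\ge\mu_i(t)$, then arm $i$ is pulled, by (4). This can happen at most once, so $p_n\,\mathbb E[\sum_t\mathbf 1\{R_t\}\mid\xi]\le1$.

Starvation at count $n$ implies both $R_t$ and $F_{i,n}$. The expected number of such rounds in the phase is thus at most

$$
\mathbb E\big[\mathbf 1\{F_{i,n}\}\min\{T,1/p_n\}\big]\le T^{1-q}(6\sqrt B)^k\,\mathbb E\big[\mathbf 1\{F_{i,n}\}e^{W_n/(1+\eta)^2}\big],\tag{9}
$$

where we used $\min\{T,1/p_n\}\le T^{1-q}p_n^{-q}$.

*Decoupling.* There are at most $n^{k-1}$ partitions, and a standard Gaussian $Z$ satisfies $\mathbb Ee^{Z^2/(2(1+\eta))}=\sqrt{B+1}$. Therefore $\mathbb Ee^{W_n/(1+\eta)}\le n^{k-1}(B+1)^{k/2}$. Hölder's inequality with exponents $B+1$ and $1+\eta$, together with (8), gives

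$$
\mathbb E\big[\mathbf 1\{F_{i,n}\}e^{W_n/(1+\eta)^2}\big]\le(n+1)^{-(B+1)}\,n^{k-1}(B+1)^{k/2}\le\frac{(B+1)^{k/2}}{(n+1)^2}.
$$

Summing (9) over $n\ge1$ and using $6\sqrt{B(B+1)}\le7B$ gives $T^{1-q}(7B)^k$. This is the claimed bound in each phase. Finally, $T^{-\eta}(7B)^B\to0$ because $B^2\log(7B)=o(\log T)$. ∎

**Proof of Lemma 4.** Let $T$ be large, let $\Delta_{\min}>0$ be the smallest gap of a suboptimal arm over $[0,1]$, and put $y_t=\mu^*(t)-\eta$. Define

$$
E_{i,N}=\Big\{\Big|\sum_{l\in I}\xi_{i,l}\Big|\le\sqrt{6|I|\log N}\ \text{ for all intervals }I\subseteq[N]\Big\}.
$$

A union bound gives $\Pr(E_{i,N}^c)\le1/N$. Let $G$ be the event that every $E_{i,T}$ holds and that $U_i(t)\ge\mu_i(t)-\eta$ for all $i,t$. Since $r_0^{8/\beta}=O(T^{-8/3})$, Lemma 2(a) gives $\Pr(G^c)=O(1/T)$.

Call a free round *bad* if all optimal arms are starved, and let $Y$ be the number of bad rounds. On $G$, every other free round has $\hat\theta_{A(t)}(t)\ge y_t$. Write $N_i=T_i(T+1)$.

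*Step 1: a counting bound.* Choose $j$ with $\Delta_{\min}/20<r_j\le\Delta_{\min}/10$. There are $O(1)$ epochs at this scale, and $\ell_j=O(\log T)$. Suppose that a suboptimal arm has $U_i(t;\ell)\ge y_t$ and $h=h_{i,j}(t)\ge1$. By (7),

$$
S_h+\min\{\ell_j,\ell\}/r_j\ge h(\Delta_{\min}-3r_j-\eta)\ge h\Delta_{\min}/2 .
$$

On $E_{i,N}\cap\{N_i\le N\}$, this forces $h=O(\log N+\min\{\ell_j,\ell\})$. Each pull increases $h$ within its epoch, so on that event

$$
\#\{t:A(t)=i,\ U_i(t;\ell)\ge y_t\}=O\big(\log N+\min\{\ell_j,\ell\}\big).\tag{10}
$$

Take $N=T$ and $\ell=\infty$, and add the scheduled pulls. We obtain a deterministic integer $M=\Theta(\log T)$ such that, on $G$, each suboptimal arm has at most $M/2$ pulls outside bad rounds.

*Step 2: bad rounds.* Let $Y_1$ count the bad rounds in block 1. Lemma 3 gives $\mathbb EY_1\le7B$. Suppose that $G$ holds and $Y_1\le T/(2B)$. Then the optimal arms receive at least $\lfloor T/B\rfloor-T/(2B)-KM\ge K\sqrt T$ pulls in block 1.

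Some optimal arm $k$ therefore has $n\ge\sqrt T$ pulls in all later rounds. For these $n$ we have $4B^2\log(n+1)\ge6\log T$, so $E_{k,T}$ excludes $F_{k,n}$. By Lemma 3, arm $k$ is not starved after block 1, and $Y=Y_1$. Markov's inequality now gives

$$
\mathbb E[Y\mathbf 1_G]\le7B+T\Pr\big(Y_1>T/(2B)\big)\le7B+14B^2=o(\log T).\tag{11}
$$

Together with Step 1, this proves $\mathrm{Reg}_T(f)=O(\log T)$.

*Step 3: the set $\mathcal P_i$.* Fix a suboptimal arm $i$, and let

$$
\hat J(t)=\tfrac12\sum_bn_{i,b}(t)\big(y_t-m_{i,b}(t)\big)_+^2,
$$

summed over the blocks that contain data. Given the history, the draws in (2) are independent, so $\theta_i(t)\ge y_t$ has probability at most $e^{-\hat J(t)/v_t}$. Let $E'$ be the event that $\hat J(t)\le v_t(1+\eta)\log T$ in every free round with $\theta_i(t)\ge y_t$. A union bound gives $\Pr(E'^c)\le T^{-\eta}=o(1)$.

Let $H=G\cap\{N_i\le M\}\cap E_{i,M}\cap E'$. On $H$, let $\mathcal P_i$ consist of the free rounds with $A(t)=i$ and $\theta_i(t)\ge y_t$. Off $H$, let it be empty.

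On $G\cap\{N_i>M\}$, Step 1 gives $N_i\le2Y$. Hence

$$
\mathbb E[N_i\mathbf 1_{H^c}]\le T\Pr(G^c)+2\,\mathbb E[Y\mathbf 1_G]+M(1/M+T^{-\eta})=o(\log T).
$$

On $H$, (4) shows that a free pull outside $\mathcal P_i$ either occurs in a bad round or has $a_i(t)\ge y_t$. The former pulls are covered by (11). For the latter, apply (10) with $N=M$ and $\ell=B^2\log(M+1)$. Their number is $O(B^2\log M)=o(\log T)$. This proves property 1.

*Step 4: empirical and true evidence.* Let $t\in\mathcal P_i$. For each pull $u<t$ of arm $i$, lying in block $b$, put

$$
x_u=\big(\mu^*(t)-\omega((t-u)/T)-\mu_i(u)\big)_+,\qquad \hat x_u=\big(y_t-m_{i,b}(t)\big)_+ .
$$

On $H$ we have $|x_u-\hat x_u|\le\eta+2\omega(\eta)+\sqrt{6\log M/n_{i,b}(t)}$. Also, $\|\hat x\|_2^2=2\hat J(t)\le2(w_t+O(\eta))\log T$. By the triangle inequality,

$$
\|x\|_2\le\sqrt{2(w_t+O(\eta))\log T}+(\eta+2\omega(\eta))\sqrt M+\sqrt{6B\log M}.
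$$

The pull at $t$ adds $O(1)$, so $J_i(t)=\|x\|_2^2/2+O(1)$. Since $B/\log T=O(\eta^2)$, property 2 holds with $\varepsilon_T=O(\eta^\beta+\eta\sqrt{\log\log T})=o(\eta^{\beta/2})$. ∎

**Proof of Lemma 5.** We first show that $\rho(s,u)=\kappa_i(s,u)/\Delta_i(u)$ is nondecreasing in $u\in[0,s]$. This is immediate for stationary $f$. For $\beta=1$, put

$$
a(u)=f^*(s)-L(s-u)-f_i(u),\qquad d(u)=f^*(u)-f^*(s)+L(s-u).
$$

Both $f_i$ and $f^*$ are $L$-Lipschitz. Hence $a$ is nondecreasing, while $d$ is nonnegative and nonincreasing. We have $\Delta_i=a+d$ and $\rho=a_+^2/(2(a+d))$. This expression is nondecreasing in $a$ and nonincreasing in $d$, which proves the claim.

Let $s_1<\dots<s_m$ be the atoms of $\nu$. Since $\rho(s,s)=\Delta_i(s)/2>0$, we can define $\lambda_m,\dots,\lambda_1$ successively by

$$
\sum_{l\ge k}\lambda_l\,\rho(s_l,s_k)=1 .
$$

Clearly $\lambda_m>0$. If $\lambda_{k+1},\dots,\lambda_m\ge0$, then monotonicity gives $\sum_{l>k}\lambda_l\rho(s_l,s_k)\le\sum_{l>k}\lambda_l\rho(s_l,s_{k+1})=1$, so $\lambda_k\ge0$.

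Let $\varphi(u)=\sum_{l:\,s_l\ge u}\lambda_l\rho(s_l,u)$. It equals one at every atom and vanishes after $s_m$. Comparing any other $u$ with the first atom to its right gives $\varphi(u)\le1$. Therefore

$$
\int\Delta_i\,d\nu=\int\varphi\Delta_i\,d\nu=\sum_l\lambda_l\,\mathcal J_i\nu(s_l)\le\sum_l\lambda_l\,\mathcal J_i\pi(s_l)=\int\varphi\Delta_i\,d\pi\le\int\Delta_i\,d\pi .\qquad∎
$$

## Appendix D: Useful Lemmas

**Lemma 6 (Gaussian bounds).** Let $Z,Z_1,Z_2,\dots$ be independent standard Gaussians. For $x\ge0$, $\eta\in(0,1]$ and $a,b>0$:

(a) $\Pr(|Z|\ge x)\le e^{-x^2/2}$.

(b) $\Pr(Z\ge x)\ge(\sqrt\eta/6)\,e^{-(1+\eta)x^2/2}$.

(c) $\Pr(\exists h\ge1:\ Z_1+\dots+Z_h<-a-bh)\le e^{-2ab}$.

*Proof.* Part (a) is standard. For (b), put $z=\sqrt{\eta/2}$. Then $\Pr(Z\ge x)\ge z\,e^{-(x+z)^2/2}/\sqrt{2\pi}$ and $(x+z)^2\le(1+\eta)x^2+1$. It remains to note that $1/\sqrt{4\pi e}>1/6$. Part (c) is Ville's inequality for the martingale $\exp(-2b(Z_1+\dots+Z_h)-2b^2h)$. ∎

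**Lemma 7 (Change of measure; cf. Garivier et al., 2019).** Suppose that $f$ and $g$ differ only in arm $i$, and that $E$ is determined by the first $\tau$ rounds. Then

$$
\sum_{t\le\tau}\Pr\nolimits_f(A(t)=i)\,\frac{(g_i(t/T)-f_i(t/T))^2}{2}\ \ge\ \Pr\nolimits_f(E)\log\frac1{\Pr_g(E)}-\log2 .
$$

*Proof.* By the chain rule, the left side is the Kullback–Leibler divergence between the laws of the first $\tau$ rounds. By data processing, it is at least the divergence between Bernoulli laws with parameters $\Pr_f(E)$ and $\Pr_g(E)$. That divergence is at least the right side, because binary entropy is at most $\log2$. ∎
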